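# A Short Proof of the Performance Bounds for Massive MIMO Subspace Estimation from Low-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A massive MIMO base station with a hybrid digital-analog front end has to learn the dominant subspace of an $M$-dim channel from $m\ll M$ antenna outputs. For $m\approx2\sqrt M$, Haghighatshoar and Caire bounded the mean and the variance of the relative signal power captured by their Covariance Matrix Projection estimator.

In this paper, we derive both bounds from a single second-moment inequality, whose proof takes a few lines and is self-contained. The argument repairs a factor-two miscount in the original analysis. A short addition gives the original constants, without approximation, for every $m\le3\sqrt M$. The companion bound for the Super Resolution estimator follows with a smaller constant.

## I. Introduction

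Consider a base station (BS) whose uniform linear array has $M$ antennas but only $m\ll M$ RF chains. In schemes such as Joint Spatial Division and Multiplexing [2], the BS needs, for each user, a $p$-dim subspace that contains most of the received power. This subspace has to be found from $T$ noisy snapshots of $m$ antennas.

Haghighatshoar and Caire [1] proposed four estimators for this task and analyzed two of them. Their main result [1, Theorem 1] concerns Covariance Matrix Projection (CMP), which fits a positive semi-definite (PSD) Toeplitz matrix to the observed sample covariance. It bounds the power lost relative to the best $p$-dim beamformer, and it requires no eigenvalue gap. Its proof goes through eight auxiliary results [1, Propositions 6–13].

### A. Contribution

We prove this theorem for the same estimator, the same model and the same constants. We keep two ideas from [1]: projecting onto a convex set does not increase the error, and a Toeplitz matrix is controlled by its sampled submatrix. The rest is replaced as follows.

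| Task | In [1] | Here |
|---|---|---|
| Sampling error | Real and imaginary parts, Price's theorem, a sum over covering numbers (Props. 6–9, 13) | One linear regression |
| Power loss | A two-sided perturbation bound, a triangle inequality, a case distinction (Props. 11, 12) | One Cauchy–Schwarz inequality |
| Mean and variance | Two calculations | One second moment |

The shorter route also saves a factor $\sqrt2$, which the argument in [1] needs in order to reach its stated constants (Remark 2).

**Notation.** We write $[M]=\{0,\dots,M-1\}$. The Hermitian Toeplitz $M\times M$ matrices form the space $\mathbb T$, and the PSD ones form the closed convex cone $\mathbb T_+$. The inner product $\langle\mathbf K,\mathbf L\rangle=\mathsf{Tr}(\mathbf K\mathbf L^{\mathsf H})$ is real on Hermitian matrices, and $\|\cdot\|$ is the associated Frobenius norm.

## II. Related Work

### A. Toeplitz Covariance Estimation

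Finite-sample guarantees for sparse arrays were given by Qiao and Pal [3], for the error in the first column of the covariance, and by Eldar, Li, Musco and Musco [4], for the spectral-norm error of diagonal averaging. These works use other error metrics. We know of no proof of the CMP bound other than the one in [1].

### B. Principal Component Analysis

The power loss studied here is called the excess risk in statistics. Proposition 3 and its proof are the basic inequality of empirical risk minimization, in the form used by Reiß and Wahl [5, Proposition 2.2] for the full sample covariance.

### C. Gaussian Moments and Convex Projections

Proposition 2 is a case of the classical moment formula for complex Gaussian variables [6]. Its consequence for the Frobenius error appears, for example, in [7, Eq. (19)]. To treat $m>2\sqrt M$, we use the firm non-expansiveness of convex projections [8, Ch. 4]. None of these tools is new, and we prove each in the form needed.

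## III. Channel Model and Problem Statement

The array receives i.i.d. circularly symmetric Gaussian vectors

$$\mathbf y(t)\sim\mathcal{CN}(\mathbf 0,\mathbf C_y),\qquad \mathbf C_y=\mathbf S+\sigma^2\mathbf I,\qquad t\in[T],\tag{1}$$

where $\mathbf S\in\mathbb T_+$ is nonzero. This includes the scattering model of [1], in which $\mathbf S=\int_{-1}^1\gamma(u)\mathbf a(u)\mathbf a(u)^{\mathsf H}du$ with $\gamma\ge0$ and $[\mathbf a(u)]_k=e^{jk\pi u}$. Let $f_0>0$ be the common diagonal entry of $\mathbf S$, and let $\mathsf{snr}=f_0/\sigma^2$.

Fix $p\in\{1,\dots,M\}$. A *dominant projector* of a Hermitian matrix $\mathbf K$ is a maximizer of $\langle\mathbf K,\cdot\rangle$ over the orthogonal projectors of rank $p$. Equivalently, it projects onto the span of $p$ leading eigenvectors. Ties may be broken by any measurable rule.

Let $\mathbf P$ be a dominant projector of $\mathbf S$, and let $\mathbf Q$ be the projector returned by an estimator. The performance metrics of [1] are

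$$\eta_p=\frac{\langle\mathbf S,\mathbf P\rangle}{Mf_0},\qquad \Gamma_p=\frac{\langle\mathbf S,\mathbf Q\rangle}{\langle\mathbf S,\mathbf P\rangle}\in[0,1].\tag{2}$$

We use the abbreviations

$$s=\frac{f_0+\sigma^2}{\sqrt T},\qquad \beta_p=\frac{2\sqrt{2p}\,s}{\eta_pf_0}=\frac{2\sqrt{2p}}{\eta_p\sqrt T}\Big(1+\frac1{\mathsf{snr}}\Big).\tag{3}$$

## IV. Algorithms for Subspace Estimation

### A. Sampling Operator

The BS observes the subvector $\mathbf x(t)$ of $\mathbf y(t)$ indexed by a set $\mathcal D\subset[M]$ of size $m$. We write $\mathbf K_{\mathcal D}$ for the principal submatrix of $\mathbf K$ on $\mathcal D$, which is $\mathbf B\mathbf K\mathbf B^{\mathsf H}$ in the notation of [1]. The sample covariance and its error, both indexed by $\mathcal D\times\mathcal D$, are

$$\widehat{\mathbf C}_x=\frac1T\sum_{t\in[T]}\mathbf x(t)\mathbf x(t)^{\mathsf H},\qquad \mathbf E=\widehat{\mathbf C}_x-(\mathbf C_y)_{\mathcal D}.$$

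As in [1], we assume throughout that $\mathcal D$ is a *complete cover* (CC): every $k\in[M]$ is a difference of two elements of $\mathcal D$.

**Proposition 1.** Every $\mathbf K\in\mathbb T$ satisfies $\|\mathbf K\|\le\sqrt M\,\|\mathbf K_{\mathcal D}\|$. $\square$

*Proof.* Each diagonal of $\mathbf K$ consists of at most $M$ equal entries, and at least one of them lies in $\mathbf K_{\mathcal D}$. ∎

**Remark 1.** In [1], $\mathcal D$ consists of the multiples of two coprime integers $q_1,q_2\approx\sqrt M$. It has size $m\approx2\sqrt M$ and is assumed to be a CC. We allow any CC, because the coprime set is in fact not one when $q_1,q_2,M\ge3$. Indeed, since $1,2\notin\mathcal D$, the differences $M-1$, $M-2$ and $M-3$ would all have to belong to $\mathcal D$. Two of them would then be multiples of the same $q_i\ge 3$, which is impossible.

Nested arrays [9], [4, Claim 2.5] supply a CC for every $M$. With $q=\lceil\sqrt M\rceil$, one can take $[q]\cup\{k\in[M]:k\equiv M-1\bmod q\}$, which has size $q+\lceil M/q\rceil-1\le2\sqrt M$. $\lozenge$

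### B. Super Resolution (SR)

For $k\in[M]$, let $[\widehat{\mathbf f}]_k$ be the average of the entries $[\widehat{\mathbf C}_x]_{ij}$ with $i-j=k$. Given $\xi>0$, SR returns a dominant projector of

$$\mathbf S^*\in\arg\min_{\mathbf K\in\mathbb T_+}\mathsf{Tr}(\mathbf K)\quad\text{subject to}\quad\|\mathbf K\mathbf e_0-\widehat{\mathbf f}\|\le\xi\sqrt{\tfrac MT}\big(\sigma^2+[\mathbf K]_{00}\big),\tag{4}$$

where $\mathbf K\mathbf e_0$ is the first column of $\mathbf K$.

### C. Covariance Matrix Projection (CMP)

CMP returns a dominant projector of

$$\mathbf C_y^*=\arg\min_{\mathbf K\in\mathbb T_+}\|\widehat{\mathbf C}_x-\mathbf K_{\mathcal D}\|.\tag{5}$$

By Proposition 1, the linear map $\mathbf K\mapsto\mathbf K_{\mathcal D}$ is injective on $\mathbb T$, so the minimizer exists and is unique.

## V. Performance Analysis and Discussion

The bounds (7) below are those of [1, Theorem 1].

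**Theorem 1.** Under the model (1), for every CC of size $m$, every $T\ge1$ and every $p\in\{1,\dots,M\}$, CMP satisfies

$$\mathbb E\big[(1-\Gamma_p)^2\big]\le\frac{m^2}{4M}\,\beta_p^2.\tag{6}$$

For all $m\le3\sqrt M$, and in particular in the regime $m\approx2\sqrt M$ of [1],

$$\mathbb E[\Gamma_p]\ge\max\Big\{1-\frac{2\sqrt{2p}}{\eta_p\sqrt T}\Big(1+\frac1{\mathsf{snr}}\Big),\,0\Big\},\qquad \mathrm{Var}[\Gamma_p]\le\frac{8p}{T\eta_p^2}\Big(1+\frac1{\mathsf{snr}}\Big)^2.\tag{7}$$

*Proof.* The proof is in Appendix B. ∎

**Theorem 2.** Whenever $\mathbf S$ is feasible in (4), SR satisfies

$$\Gamma_p\ge1-\frac{4\sqrt p\,\xi}{\eta_p\sqrt T}\Big(1+\frac1{\mathsf{snr}}\Big).\tag{8}$$

*Proof.* The proof is in Appendix B. ∎

Theorem 2 is [1, Theorem 2] with $4\sqrt p$ in place of $4\sqrt{2p}$.

**Remark 2.** The proof of [1, Proposition 13] evaluates $\mathbb E\|\mathbf E\|^2$ as $m(m+1)s^2/2$, which counts only the entries on and below the diagonal. It then approximates $m(m+1)/2$ by $2M$. The correct value is $m^2s^2$. With this value and $m=2\sqrt M$, the argument of [1] yields $\sqrt2\,\beta_p$ instead of $\beta_p$. Theorem 1 shows that the stated constants are nevertheless right.

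Before the approximation, the calculation in [1] asserts (6) with $m(m+1)$ in place of $m^2$. Thus (6) alone is at least as strong as that assertion for every $m$. $\lozenge$

**Remark 3.** For known $\sigma^2$, a variant of CMP in [1] fits $\mathbf K_{\mathcal D}$ to $\widehat{\mathbf C}_x-\sigma^2\mathbf I$. Theorem 1 holds for this variant too. In the proof, let $\boldsymbol\Delta$ be the fitted matrix minus $\mathbf S$, and take $c=0$. $\lozenge$

## VI. Conclusion

The CMP guarantee follows from one chain of inequalities, which leads from the lost power to the error of the fitted matrix, and from there to the error of the sample covariance. The only probabilistic input is the variance of a product of two Gaussian variables.

## Appendix A: A Complex Gaussian Variance

**Proposition 2.** Every entry of $\mathbf E$ has mean square $s^2$. $\square$

*Proof.* Let $X,Y$ be jointly circularly symmetric Gaussian with unit variances, possibly equal, and put $\rho=\mathbb E[YX^*]$. Then $Z=Y-\rho X$ is independent of $X$ and has variance $1-|\rho|^2$, and

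$$YX^*-\rho=\rho\,(|X|^2-1)+ZX^*.$$

The two terms on the right are uncorrelated, and $|X|^2$ is exponential with mean and variance $1$. Hence $YX^*$ has variance $|\rho|^2+(1-|\rho|^2)=1$.

Each coordinate of $\mathbf x(t)$ has variance $f_0+\sigma^2$. An entry of $\mathbf E$ is therefore $f_0+\sigma^2$ times the average of $T$ independent copies of such a variable $YX^*-\rho$. ∎

## Appendix B: Analysis of the CMP and SR Algorithms

**Proposition 3.** If $\mathbf Q$ is a dominant projector of $\mathbf S+c\mathbf I+\boldsymbol\Delta$, where $c$ is real and $\boldsymbol\Delta$ is Hermitian, then

$$0\le1-\Gamma_p\le\frac{\beta_p}{2Ms}\,\|\boldsymbol\Delta\|.\tag{9}$$

*Proof.* By the choice of $\mathbf Q$, we have $\langle\mathbf S+c\mathbf I+\boldsymbol\Delta,\mathbf Q-\mathbf P\rangle\ge0$. Moreover, $\langle\mathbf I,\mathbf Q-\mathbf P\rangle=0$ and $\|\mathbf Q-\mathbf P\|^2=2p-2\|\mathbf P\mathbf Q\|^2\le2p$. Hence

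$$\langle\mathbf S,\mathbf P-\mathbf Q\rangle\le\langle\boldsymbol\Delta,\mathbf Q-\mathbf P\rangle\le\sqrt{2p}\,\|\boldsymbol\Delta\|.$$

Divide by $\langle\mathbf S,\mathbf P\rangle=\eta_pMf_0$ and use (3). ∎

**Proof of Theorem 1.** Put $\boldsymbol\Delta=\mathbf C_y^*-\mathbf C_y\in\mathbb T$. For $\lambda\in[0,1]$, the matrix $\mathbf C_y^*-\lambda\boldsymbol\Delta$ lies in $\mathbb T_+$ by convexity. Its squared residual in (5) is $\|\mathbf E-\boldsymbol\Delta_{\mathcal D}+\lambda\boldsymbol\Delta_{\mathcal D}\|^2$. This is smallest at $\lambda=0$, so its derivative there is nonnegative:

$$\|\boldsymbol\Delta_{\mathcal D}\|^2\le\langle\mathbf E,\boldsymbol\Delta_{\mathcal D}\rangle.\tag{10}$$

By Cauchy–Schwarz, $\|\boldsymbol\Delta_{\mathcal D}\|\le\|\mathbf E\|$. Proposition 3 with $c=\sigma^2$ and Proposition 1 now give

$$0\le1-\Gamma_p\le\frac{\beta_p\|\boldsymbol\Delta\|}{2Ms}\le\frac{\beta_p\|\boldsymbol\Delta_{\mathcal D}\|}{2\sqrt M\,s}\le\frac{\beta_p\|\mathbf E\|}{2\sqrt M\,s}.$$

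By Proposition 2, $\mathbb E\|\mathbf E\|^2=m^2s^2$. Squaring and taking expectations proves (6).

Since $\Gamma_p\ge0$ and

$$\mathbb E\big[(1-\Gamma_p)^2\big]=\big(1-\mathbb E[\Gamma_p]\big)^2+\mathrm{Var}[\Gamma_p],$$

both bounds in (7) hold as soon as this second moment is at most $\beta_p^2$. This finishes the proof for $m\le2\sqrt M$.

*Extension to $m\le3\sqrt M$.* Let $\mathbf N\in\mathbb T$ have on its $k$-th diagonal, for $|k|<M$, the average of the entries $[\mathbf E]_{ij}$ with $i-j=k$. Because $\boldsymbol\Delta$ is Toeplitz, $\langle\mathbf E,\boldsymbol\Delta_{\mathcal D}\rangle=\langle\mathbf N_{\mathcal D},\boldsymbol\Delta_{\mathcal D}\rangle$. Completing the square in (10) then gives $\|(2\boldsymbol\Delta-\mathbf N)_{\mathcal D}\|\le\|\mathbf N_{\mathcal D}\|$. By Proposition 1,

$$2\|\boldsymbol\Delta\|\le\|\mathbf N\|+\|2\boldsymbol\Delta-\mathbf N\|\le\|\mathbf N\|+\sqrt M\,\|\mathbf N_{\mathcal D}\|.$$

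Each entry of $\mathbf N$ is an average of entries of $\mathbf E$, so its mean square is at most $s^2$. As $\mathbf N$ has $M^2$ entries and $\mathbf N_{\mathcal D}$ has $m^2$, Minkowski's inequality yields

$$\big(\mathbb E\|\boldsymbol\Delta\|^2\big)^{1/2}\le\tfrac12\big(M+m\sqrt M\big)s\le2Ms.$$

By (9), $\mathbb E[(1-\Gamma_p)^2]\le\beta_p^2$, and (7) follows. ∎

**Proof of Theorem 2.** Put $\boldsymbol\Delta=\mathbf S^*-\mathbf S$. Since $\mathbf S$ is feasible and $\mathbf S^*$ has minimal trace, $[\mathbf S^*]_{00}\le f_0$. The first columns of both matrices therefore lie within $\xi\sqrt M\,s$ of $\widehat{\mathbf f}$, so $\|\boldsymbol\Delta\mathbf e_0\|\le2\xi\sqrt M\,s$.

Up to conjugation, each entry of the first column of $\boldsymbol\Delta\in\mathbb T$ fills at most $2M$ positions of the matrix. Hence $\|\boldsymbol\Delta\|\le2\sqrt2\,\xi Ms$. Proposition 3 with $c=0$ gives $1-\Gamma_p\le\sqrt2\,\xi\beta_p$, which is (8). ∎
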